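\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[square]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist{itemsep=0em}
\setlist[enumerate]{label=(\roman*)}

\newcommand\R{\mathbb{R}}
\newcommand\Ho{H_0^1(\Omega)}
\newcommand\Hm{H^{-1}(\Omega)}
\newcommand\Mo{\mathcal{M}_0(\Omega)}
\newcommand\KK{\mathcal{K}}
\newcommand\dd{\,\mathrm{d}}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\abs[1]{\lvert#1\rvert}
\newcommand\dual[2]{\langle #1,#2\rangle}
\newcommand\weakly{\rightharpoonup}
\newcommand\capa{\operatorname{cap}}
\newcommand\pBss{\partial_B^{ss}}
\newcommand\pBws{\partial_B^{ws}}
\newcommand\pBsw{\partial_B^{sw}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Generalized derivatives for the obstacle problem via extreme points}
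\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Rauls and Wachsmuth which describes
the generalized derivatives of the solution operator of the obstacle problem
by quasi-open sets and capacitary measures. The homogenization construction
in the original proof is replaced by one application of the Krein--Milman
theorem to a convex set of torsion functions. The argument needs no continuity
of the obstacle or the state, and it therefore removes the regularity
assumptions from the description of the strong-weak differential.
\end{abstract}

\noindent\textbf{MSC:} 49K40, 47J20, 49J52, 46A55

\section{Introduction}

Let $\Omega\subset\R^d$, $d\ge2$, be open and bounded, and let
$\psi\colon\Omega\to[-\infty,\infty)$ be a quasi upper-semicontinuous obstacle
for which
\[
  K:=\{v\in\Ho\mid v\ge\psi\text{ q.e.\ on }\Omega\}
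\]
is not empty. The obstacle problem
\begin{equation}\label{eq:vi}
  \text{Find }y\in K:\quad\dual{-\Delta y-u}{z-y}\ge0\quad\forall z\in K
\end{equation}
defines a Lipschitz continuous map $S\colon\Hm\to\Ho$, $u\mapsto y$.
A generalized derivative of $S$ at $u$ is a limit of G\^ateaux derivatives
$S'(u_n)$ at points $u_n$ which approach $u$. Both the points and the operators
may converge strongly or weakly. This leads to several generalized
differentials, and two superscripts record the choices in this order.

\citet{RW} expressed these differentials by the inactive set $I(u)$ and the
strictly active set $A_s(u)$. Let $L_O$ be the solution operator of the
Dirichlet problem on a quasi-open set $O$, and let $L_\mu$ be that of the relaxed
Dirichlet problem $-\Delta v+\mu v=f$ with a capacitary measure $\mu\in\Mo$.
Their formulas are
\begin{align}
  \pBss S(u)=\pBws S(u)
  &=\{L_O\mid O\text{ quasi-open},\
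    I(u)\subset_q O\subset_q\Omega\setminus A_s(u)\},\label{eq:ss}\\
  \pBsw S(u)
  &=\{L_\mu\mid\mu\in\Mo,\ \mu(I(u))=0,\
    \mu=+\infty\text{ on }A_s(u)\},\label{eq:sw}
\end{align}
see \citep[Theorems~4.3, 4.4 and~5.6]{RW}. They obtained \eqref{eq:sw} under the
additional assumptions
\begin{equation}\label{eq:reg}
  S(u)\in C_0(\Omega),\qquad
  \psi\in C(\bar\Omega)\cap H^1(\Omega),\qquad
  \psi\in\Ho\ \text{ or }\ \psi<0\text{ on }\partial\Omega.
\end{equation}
The purpose of this note is to prove both formulas in a simpler way, and without
\eqref{eq:reg}.

The difficult part is ``$\supset$'' in \eqref{eq:sw}. One has to approximate
$L_\mu$ by operators $L_O$ while $O$ stays between $I(u)$ and
$\Omega\setminus A_s(u)$. We pass to the torsion functions $L_\mu1$. They form a
weakly compact convex set, and on this set the two restrictions on $\mu$ become
two scalar linear equations. If the set is cut by finitely many linear equations,
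then every extreme point of the section is the torsion function of a quasi-open
set. Hence $L_\mu1$ can be approximated by functions $L_O1$ which satisfy the two
equations exactly.

Let us compare this with earlier work. Without restrictions on the sets, the
approximation is the density theorem of \citet[Theorem~4.16]{DMMo}. To respect
the restrictions, \citet{RW} approximate $\mu$ by Radon measures, enlarge the
active set by means of \eqref{eq:reg}, and place in it the small balls
constructed by \citet{DMMa}. These three limit processes are joined by a theorem
on $\gamma$-limits of sums and by a closedness property of $\pBsw S$. We use none
of these results, and density among quasi-open sets comes out as a by-product.
Moreover, one passage to the limit replaces the separate proofs of the
inclusions ``$\subset$''. We know of no previous proof of \eqref{eq:sw} other than
the original one. In particular, \citet{AW} still impose \eqref{eq:reg} in order
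to apply this formula.

Several ingredients are borrowed. The description of capacitary measures by a
convex set of torsion functions is due to \citet{DMG}. The perturbation in
Lemma~\ref{lem:realize} is that of \citep[proof of Theorem~4.3]{RW}. Taking an
extreme point of a section of finite codimension is the device by which
\citet{Lin} proved Lyapunov's convexity theorem. It has a probabilistic relative
in the fact that ordinary stopping times are the extreme points among randomized
ones; see \citet{BDM} for the link between stopping times and capacitary
measures. Our contribution is Theorem~\ref{thm:extreme} and its combination with
Lemma~\ref{lem:linear}.

Section~\ref{sec:known} lists what is taken from the literature, namely basic
capacity theory and Mignot's formula for the directional derivative.
Section~\ref{sec:measures} proves everything that is needed about capacitary
measures, including the known parts, and ends with the extreme point argument.
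Formula \eqref{eq:ss} is derived in Section~\ref{sec:sot} and formula
\eqref{eq:sw} in Section~\ref{sec:sw}.

\section{Notation and known results}\label{sec:known}

We write $(v,z):=\int_\Omega\nabla v\cdot\nabla z\dd x$ and
$\norm v:=(v,v)^{1/2}$ for $v,z\in\Ho$. The cones of nonnegative elements are
$\Ho^+$ and $\Hm^+$, and $v^+:=\max(v,0)$. Integrals without a domain extend over
$\Omega$.

\subsection{Facts from capacity theory}

The capacity $\capa(B)$ of $B\subset\Omega$ is the infimum of $\norm v^2$ over
all $v\in\Ho$ with $v\ge1$ a.e.\ near $B$. The abbreviation q.e.\ and the symbols
$\subset_q$, $=_q$ mean that sets of capacity zero are disregarded. A set
$U\subset\Omega$ is quasi-open if there are open sets $G\subset\Omega$ of
arbitrarily small capacity such that $U\cup G$ is open. A function is
quasi-continuous (quasi upper-semicontinuous) if it is continuous
(upper-semicontinuous) after the removal of open sets of arbitrarily small
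capacity. We use the following standard facts, see, e.g.,
\citep[Section~6.4]{BS}.
\begin{enumerate}
\item Every $v\in\Ho$ has a quasi-continuous Borel representative, with which it
  is identified. Inequalities between quasi-continuous functions which hold
  a.e.\ on an open set hold q.e.\ on that set. A convergent sequence in $\Ho$ has
  a subsequence which converges q.e.\ to the same limit.
\item Countable unions and finite intersections of quasi-open sets are
  quasi-open, and so are $\{v>t\}$ and $\{v-\psi>t\}$ for $v\in\Ho$, $t\in\R$.
  Quasi-open sets are Borel sets up to capacity zero.
\item Every $\lambda\in\Hm^+$ is a Radon measure which vanishes on sets of
  capacity zero, and $\dual\lambda v=\int v\dd\lambda$ for all $v\in\Ho$.
\item Points have capacity zero, because $d\ge2$.
\end{enumerate}
For quasi-open $U$, the closed subspace $H_0^1(U)$ consists of all $v\in\Ho$ with
$v=0$ q.e.\ on $\Omega\setminus U$. The next fact is also standard.

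\begin{lemma}\label{lem:rho}
For every quasi-open $U\subset\Omega$ there is $\rho_U\in\Ho$ with
$0\le\rho_U\le1$ and $\{\rho_U>0\}=_qU$.
\end{lemma}
\begin{proof}
Take open sets $G_k$ such that $U\cup G_k$ is open and $\capa(G_k)\to0$. After
passing to a subsequence, there are $e_k\in\Ho$ with $0\le e_k\le1$, $e_k=1$
q.e.\ on $G_k$ and $e_k\to0$ q.e. The function
$(1-e_k)\operatorname{dist}(\cdot,\R^d\setminus(U\cup G_k))$ is bounded and
nonnegative, lies in $H_0^1(U)$, and is positive on $U\cap\{e_k<1\}$. Sum these
functions with sufficiently small positive weights.
\end{proof}

Consequently, every $\lambda\in\Hm^+$ satisfies
\begin{equation}\label{eq:null}
  \lambda(U)=0
  \quad\Longleftrightarrow\quad\dual\lambda{\rho_U}=0
  \quad\Longleftrightarrow\quad\dual\lambda v=0\ \ \forall v\in H_0^1(U).
\end{equation}

\subsection{Differentiability of the solution operator}

We first recall the complementarity form of \eqref{eq:vi}.

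\begin{lemma}\label{lem:compl}
Let $y\in K$ and $\lambda\in\Hm$. Then $\dual\lambda{z-y}\ge0$ holds for all
$z\in K$ if and only if $\lambda\ge0$ and $\lambda(\{y>\psi\})=0$.
\end{lemma}
\begin{proof}
Assume the inequality. The choice $z=y+v$ with $v\in\Ho^+$ gives $\lambda\ge0$.
For $t>0$ and $U:=\{y-\psi>t\}$, the choice $z=y-t\rho_U$ gives $\lambda(U)=0$,
and we let $t\searrow0$. Conversely, if $\lambda\ge0$ and
$\lambda(\{y>\psi\})=0$, then every $z\in K$ satisfies $z\ge\psi=y$
$\lambda$-a.e.
\end{proof}

For $u\in\Hm$ we put $I(u):=\{S(u)>\psi\}$ and $\xi(u):=-\Delta S(u)-u$. By
Lemma~\ref{lem:compl}, the multiplier $\xi(u)$ is a nonnegative measure which
vanishes on $I(u)$. The strictly active set $A_s(u)$ is its fine support. This is
the set with quasi-open complement, unique up to capacity zero, such that
\begin{equation}\label{eq:As}
  \dual{\xi(u)}v=0\quad\Longleftrightarrow\quad v=0\text{ q.e.\ on }A_s(u)
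  \qquad\forall v\in\Ho^+,
\end{equation}
see \citep[Appendix~A]{Wa}.

By a theorem of \citet{Mi}, see also \citep[Lemma~3.1]{Wa}, the map $S$ is
directionally differentiable, and $S'(u;h)$ is the projection in $\Ho$ of
$(-\Delta)^{-1}h$ onto the critical cone
\[
  \KK(u):=\{v\in\Ho\mid v\ge0\text{ q.e.\ on }\Omega\setminus I(u),\
  \dual{\xi(u)}v=0\}.
\]
This projection is linear exactly if $\KK(u)$ is a subspace, and we have
$\KK(u)\cap-\KK(u)=H_0^1(I(u))$. Hence the set $D_S$ of points of G\^ateaux
differentiability satisfies
\begin{equation}\label{eq:gateaux}
  u\in D_S\ \Longleftrightarrow\ \KK(u)\subset H_0^1(I(u)),
  \qquad\text{and then}\quad S'(u)=L_{I(u)}.
\end{equation}
Here, for quasi-open $O$ and $f\in\Hm$, the function $L_Of\in H_0^1(O)$ is
defined by $(L_Of,v)=\dual fv$ for all $v\in H_0^1(O)$.

\subsection{Generalized differentials}

Bounded linear operators $L_n\colon\Hm\to\Ho$ converge to $L$ in the strong
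operator topology (SOT) if $L_nf\to Lf$ for all $f$, and in the weak operator
topology (WOT) if $L_nf\weakly Lf$ for all $f$. We use the notions of
\citep[Definition~2.10]{RW}.

\begin{definition}\label{def:diff}
A bounded linear operator $L\colon\Hm\to\Ho$ belongs to
\begin{enumerate}
\item $\pBss S(u)$ if $u_n\to u$ and $S'(u_n)\to L$ in the SOT,
\item $\pBsw S(u)$ if $u_n\to u$ and $S'(u_n)\to L$ in the WOT,
\item $\pBws S(u)$ if $u_n\weakly u$, $S(u_n)\weakly S(u)$ and $S'(u_n)\to L$ in
  the SOT,
\end{enumerate}
in each case for some sequence $\{u_n\}\subset D_S$.
\end{definition}

\section{Capacitary measures and torsion functions}\label{sec:measures}

\begin{definition}\label{def:M0}
The set $\Mo$ of capacitary measures consists of the Borel measures $\mu$ on
$\Omega$, with values in $[0,\infty]$, which vanish on sets of capacity zero and
satisfy $\mu(B)=\inf\{\mu(U)\mid U\text{ quasi-open},\ B\subset_qU\}$ for all
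Borel sets $B$.
\end{definition}

For $\mu\in\Mo$ we equip $X_\mu:=\Ho\cap L^2_\mu(\Omega)$ with the scalar product
\[
  a_\mu(z,v):=(z,v)+\int zv\dd\mu.
\]
This space is complete, by q.e.\ convergence of subsequences and Fatou's lemma.
We define $L_\mu f\in X_\mu$ by $a_\mu(L_\mu f,v)=\dual fv$ for all $v\in X_\mu$.
Clearly, $\norm{L_\mu f}\le\norm f_{\Hm}$. The \emph{torsion function} of $\mu$ is
$w_\mu:=L_\mu1$. We will often use that $a_\mu(z,z^+)=a_\mu(z^+,z^+)$ for
$z\in X_\mu$, and that every $v\in\Ho$ with $\abs v\le\abs z$ again lies in
$X_\mu$.

A quasi-open set $O$ corresponds to the measure
$\infty_{\Omega\setminus O}\in\Mo$, which is $0$ on Borel sets $B\subset_qO$ and
$+\infty$ on all others. For this measure, $X_\mu=H_0^1(O)$ and $L_\mu=L_O$. We
write $w_O:=L_O1$.

Following \citet{DMG}, we work with the set
\[
  W:=\{w\in\Ho^+\mid\nu_w\ge0\},\qquad\text{where }\nu_w:=1+\Delta w\in\Hm.
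\]
It is closed and convex. It is also bounded, since $\dual{\nu_w}w\ge0$ means
$\norm w^2\le\int w\dd x$. Thus $W$ is weakly compact. Furthermore,
$W\subset L^\infty(\Omega)$. Indeed, if $\Omega\subset B_R(0)$ and
$b(x):=(R^2-\abs x^2)/(2d)$, then testing $-\Delta(w-b)\le0$ with
$(w-b)^+\in\Ho$ gives $w\le b$.

The next three results are essentially known, and their proofs follow the method
of \citet{DMG}; for \eqref{eq:sets} see \citep[Theorem~3.9]{RW}. We include the
proofs so that no theorem on $\gamma$-convergence has to be quoted.

\begin{lemma}\label{lem:W}
Let $w\in\Ho^+$.
\begin{enumerate}
\item If $(w,v)\le\int v\dd x$ for all $v\in\Ho$ with $0\le v\le w$, then
  $w\in W$.
\item If $w\in W$ and $\dual{\nu_w}w=0$, then $w=w_O$ for $O:=\{w>0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): For $\varphi\in\Ho^+$, $t>0$ and $v:=\min(w,t\varphi)$ we have
\[
  t\int_{\{t\varphi<w\}}\nabla w\cdot\nabla\varphi\dd x
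  \le(w,v)\le t\int\varphi\dd x.
\]
Divide by $t$ and let $t\searrow0$. Since $\nabla w=0$ a.e.\ on $\{w=0\}$, we get
$(w,\varphi)\le\int\varphi\dd x$.

(ii): We have $w\in H_0^1(O)$ and $\nu_w(O)=0$, so $1+\Delta w$ vanishes on
$H_0^1(O)$.
\end{proof}

\begin{lemma}\label{lem:torsion}
Let $\mu\in\Mo$ and $w:=w_\mu$.
\begin{enumerate}
\item We have $w\in W$, and $\abs{L_\mu f}\le w$ for all $f\in L^\infty(\Omega)$
  with $\abs f\le1$.
\item Every $v\in X_\mu$ vanishes q.e.\ on $\{w=0\}$.
\item For quasi-open $U$, we have $\mu(U)=0$ if and only if $\nu_w(U)=0$.
\end{enumerate}
In particular, all quasi-open sets $O$ and $U$ satisfy
\begin{equation}\label{eq:sets}
  \{w_O>0\}=_qO,\qquad\qquad
  \nu_{w_O}(U)=0\ \Longleftrightarrow\ U\subset_qO.
\end{equation}
\end{lemma}
\begin{proof}
(i): The function $v:=(L_\mu f-w)^+$ satisfies
$a_\mu(v,v)=\int(f-1)v\dd x\le0$. Hence $L_\mu f\le w$, and the same holds for
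$-f$. In particular, $w\ge0$. The equation for $w$ reads
\begin{equation}\label{eq:nu}
  \dual{\nu_w}v=\int wv\dd\mu\qquad\forall v\in X_\mu,
\end{equation}
so Lemma~\ref{lem:W}~(i) gives $w\in W$.

(ii): By (i), the claim holds for $v\in L_\mu(L^\infty(\Omega))$. This subspace
is dense in $X_\mu$, because an element $v$ of its orthogonal complement has
$\int fv\dd x=0$ for all $f\in L^\infty(\Omega)$. The claim follows by q.e.\
convergence. For $\mu=\infty_{\Omega\setminus O}$ and $v=\rho_O$, it yields the
first part of \eqref{eq:sets}.

(iii): If $\mu(U)=0$, then $\rho_U\in X_\mu$, and \eqref{eq:nu} gives
$\dual{\nu_w}{\rho_U}=0$. Conversely, let $\nu_w(U)=0$. Then
$v:=(w_U-w)^+\in H_0^1(U)$ satisfies
$\norm v^2=(w_U-w,v)=\dual{\nu_w}v=0$. Thus $0\le w_U\le w$, so $w_U\in X_\mu$
and
\[
  \int w_U^2\dd\mu\le\int w\,w_U\dd\mu=\dual{\nu_w}{w_U}=0.
\]
Since $w_U>0$ q.e.\ on $U$, we obtain $\mu(U)=0$. The second part of
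\eqref{eq:sets} is the case $\mu=\infty_{\Omega\setminus O}$.
\end{proof}

\begin{proposition}[Dal Maso and Garroni]\label{prop:DMG}\leavevmode
\begin{enumerate}
\item Every $w\in W$ is the torsion function of some $\mu\in\Mo$.
\item If $\mu_n,\mu\in\Mo$ and $w_{\mu_n}\weakly w_\mu$ in $\Ho$, then
  $L_{\mu_n}\to L_\mu$ in the WOT.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): Put $O:=\{w>0\}$ and
$\mu(B):=\int_{B\cap O}w^{-1}\dd\nu_w+\infty_{\Omega\setminus O}(B)$. This measure
vanishes on sets of capacity zero, and $\int w^2\dd\mu=\dual{\nu_w}w<\infty$.
Since $X_\mu\subset H_0^1(O)$, identity \eqref{eq:nu} holds, that is, $w=L_\mu1$.

For the infimum in Definition~\ref{def:M0} it suffices to consider
$\mu(B)<\infty$, so that $B\subset_qO$. Let $\varepsilon>0$. The restriction of
$\mu$ to $O_k:=\{w>1/k\}$ is finite and hence outer regular. Choose open sets
$G_k\supset B$ with $\mu((O_k\cap G_k)\setminus B)\le2^{-k}\varepsilon$. Then
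$U:=\bigcup_{k\ge1}(O_k\cap G_k)$ is quasi-open, $B\subset_qU$ and
$\mu(U)\le\mu(B)+\varepsilon$.

(ii): The operators are uniformly bounded and $L^\infty(\Omega)$ is dense in
$\Hm$. It is therefore enough to fix $f$ with $\abs f\le1$ and to show that every
weak subsequential limit $\tilde v$ of $L_{\mu_n}f$ equals $v:=L_\mu f$. Let
$w:=w_\mu$ and $\varphi\in C_c^\infty(\Omega)$. In
$a_\mu(v,w\varphi)-a_\mu(w,v\varphi)$ the terms with $\mu$ cancel, and we are
left with
\[
  \int(w\nabla v-v\nabla w)\cdot\nabla\varphi\dd x=\int(fw-v)\varphi\dd x.
\]
The same identity holds for the pair $(w_{\mu_n},L_{\mu_n}f)$. By the compact
embedding of $\Ho$ into $L^2(\Omega)$, it passes to the limit $(w,\tilde v)$, as
does the bound in Lemma~\ref{lem:torsion}~(i). Hence $e:=v-\tilde v$ and
$J:=w\nabla e-e\nabla w$ satisfy
\[
  \abs e\le2w\qquad\text{and}\qquad\int(J\cdot\nabla\varphi+e\varphi)\dd x=0.
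\]
Since $w$ is bounded, we have $J\in L^2(\Omega)^d$, and the equation extends to
all $\varphi\in\Ho$. For $0<t\le1$ take $\varphi:=e/(w+t)$, whose gradient is
$(J+t\nabla e)/(w+t)^2$. From $J\cdot(J+t\nabla e)\ge-t^2\abs{\nabla e}^2/4$ we
find
\[
  \int\frac{e^2}{w+1}\dd x\le\int\frac{e^2}{w+t}\dd x
  \le\frac14\int\frac{t^2\abs{\nabla e}^2}{(w+t)^2}\dd x
  \ \xrightarrow{t\searrow0}\ \frac14\int_{\{w=0\}}\abs{\nabla e}^2\dd x.
\]
The limit is zero because $e=0$ on $\{w=0\}$. Thus $e=0$.
\end{proof}

We come to the central step: finitely many linear functionals cannot distinguish
a capacitary measure from a quasi-open set.

\begin{theorem}\label{thm:extreme}
Let $\bar w\in W$ and $f_1,\dots,f_n\in\Hm$. Then there is a quasi-open set
$O\subset\Omega$ with
\[
  \dual{f_i}{w_O}=\dual{f_i}{\bar w}\qquad\text{for }i=1,\dots,n.
\]
\end{theorem}
\begin{proof}
The set
\[
  C:=\{w\in W\mid\dual{f_i}w=\dual{f_i}{\bar w}\text{ for }i=1,\dots,n\}
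\]
is nonempty, convex and weakly compact. By the Krein--Milman theorem it has an
extreme point $w$, and $w=w_\mu$ for some $\mu\in\Mo$ by
Proposition~\ref{prop:DMG}~(i). In view of Lemma~\ref{lem:W}~(ii), we only have
to show that $\dual{\nu_w}w=\int w^2\dd\mu$ is zero. Suppose that it is not. Then
there is $\varepsilon>0$ such that $E:=\{w>\varepsilon\}$ satisfies
$0<\mu(E)<\infty$. We will find $z\ne0$ with $w\pm z/2\in C$.

Let $G$ be the space of all $g\in L^\infty_\mu(\Omega)$ which vanish outside $E$.
Since points have capacity zero, the restriction of $\mu$ to $E$ is a nonzero
finite Borel measure without atoms. Hence $G$ has infinite dimension. As
$G\subset L^2_\mu(\Omega)$, the problem
\begin{equation}\label{eq:z}
  z\in X_\mu:\qquad a_\mu(z,v)=\int gv\dd\mu\quad\forall v\in X_\mu
\end{equation}
has a unique solution, which depends linearly on $g\in G$. We can therefore
choose $g\ne0$ such that $\dual{f_i}z=0$ for $i=1,\dots,n$. After scaling,
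$\abs g\le\varepsilon$, and in particular $\abs g\le w$. We have $z\ne0$.
Otherwise, the test functions $w\varphi$ with $\varphi\in C_c^\infty(\Omega)$
would show that the finite signed measure $gw\mu$ vanishes, which means $g=0$.

Next, we show $\abs z\le w$. Testing \eqref{eq:z} with $v:=(z-\varepsilon)^+$
gives
\[
  \norm v^2=\int(g-z)v\dd\mu\le0,
\]
so $z\le\varepsilon$ q.e. Consequently, $v:=(z-w)^+$ vanishes q.e.\ on $E$, and
this function satisfies
\[
  a_\mu(v,v)=a_\mu(z,v)-a_\mu(w,v)=0-\int v\dd x\le0.
\]
Thus $z\le w$. The same argument for $-g$ gives $-z\le w$.

It follows that $w_\pm:=w\pm z/2$ are nonnegative elements of $X_\mu$. For all
nonnegative $v\in X_\mu$, the bounds $\abs z\le w$ and $\abs g\le w$ yield
\[
  (w_\pm,v)=\int v\dd x-\int\Bigl(w\pm\frac{z-g}2\Bigr)v\dd\mu\le\int v\dd x.
\]
By Lemma~\ref{lem:W}~(i), $w_\pm\in W$, and hence $w_\pm\in C$. This contradicts
the extremality of $w$.
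\end{proof}

\section{Generalized derivatives in the strong operator topology}\label{sec:sot}

From now on, $u\in\Hm$ is fixed, $y:=S(u)$ and $\xi:=\xi(u)$. We call $\mu\in\Mo$
\emph{admissible} if
\[
  \mu(I(u))=0\qquad\text{and}\qquad\mu=+\infty\text{ on }A_s(u).
\]
As in \citep[Lemma~5.1]{RW}, the second condition means that every $v\in X_\mu$
vanishes q.e.\ on $A_s(u)$. A quasi-open set $O$ is called admissible if
$\infty_{\Omega\setminus O}$ is. By Lemma~\ref{lem:rho}, this is the same as
$I(u)\subset_qO\subset_q\Omega\setminus A_s(u)$.

Admissibility amounts to two linear equations for the torsion function.

\begin{lemma}\label{lem:linear}
A measure $\mu\in\Mo$ is admissible if and only if
\begin{equation}\label{eq:linear}
  \dual{1+\Delta w_\mu}{\rho_{I(u)}}=0\qquad\text{and}\qquad\dual\xi{w_\mu}=0.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:null} and Lemma~\ref{lem:torsion}~(iii), the first equation is
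equivalent to $\mu(I(u))=0$. By \eqref{eq:As}, the second one says that $w_\mu=0$
q.e.\ on $A_s(u)$. By $w_\mu\in X_\mu$ and Lemma~\ref{lem:torsion}~(ii), this is
equivalent to $\mu=+\infty$ on $A_s(u)$.
\end{proof}

The upper estimates for all three differentials can now be proved together.

\begin{lemma}\label{lem:upper}
Every $L\in\pBsw S(u)$ equals $L_\mu$ for an admissible measure $\mu$. Every
$L\in\pBws S(u)$ equals $L_O$ for an admissible set $O$.
\end{lemma}
\begin{proof}
Let $\{u_n\}\subset D_S$ be a sequence for $L$ as in Definition~\ref{def:diff}.
By \eqref{eq:gateaux}, $S'(u_n)=L_{I(u_n)}$. Hence $w_n:=w_{I(u_n)}$ converges
weakly to $w:=L1$, and $w\in W$. By Proposition~\ref{prop:DMG}, there is
$\mu\in\Mo$ with $w=w_\mu$, and every such $\mu$ satisfies $L=L_\mu$. In the case
of $\pBws S(u)$, the convergence $w_n\to w$ is strong, so
$\dual{\nu_w}w=\lim_n\dual{\nu_{w_n}}{w_n}=0$. By Lemma~\ref{lem:W}~(ii), we may
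then take $\mu=\infty_{\Omega\setminus O}$ with $O:=\{w>0\}$.

It remains to verify \eqref{eq:linear}. The measures $\nu_{w_n}$ and $\xi(u_n)$
both vanish on $I(u_n)$. By Lemma~\ref{lem:compl} and $w_n\in H_0^1(I(u_n))$,
\[
  \dual{\nu_{w_n}}{z-S(u_n)}\ge0\quad\forall z\in K,
  \qquad\qquad\dual{\xi(u_n)}{w_n}=0.
\]
All four sequences in these pairings converge weakly. In the case of
$\pBsw S(u)$, the sequences $S(u_n)$ and $\xi(u_n)$ converge strongly. In the
case of $\pBws S(u)$, the sequences $\nu_{w_n}$ and $w_n$ do. In either case we
can pass to the limit and obtain $\dual{\nu_w}{z-y}\ge0$ for all $z\in K$ and
$\dual\xi w=0$. Lemma~\ref{lem:compl} turns the inequality into $\nu_w(I(u))=0$,
and \eqref{eq:linear} follows.
\end{proof}

For the lower estimates we use the perturbation of Rauls and Wachsmuth.

\begin{lemma}\label{lem:realize}
Let $O$ be an admissible set. Then every neighborhood of $u$ in $\Hm$ contains a
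point $\tilde u\in D_S$ with $S'(\tilde u)=L_O$.
\end{lemma}
\begin{proof}
Let $w:=w_O$. For $t>0$ we set
\[
  y_t:=y+tw,\qquad\xi_t:=\xi+t\nu_w,\qquad u_t:=-\Delta y_t-\xi_t.
\]
Then $u_t\to u$ as $t\searrow0$. We have $y_t\in K$, and \eqref{eq:sets} gives
$\{y_t>\psi\}=_qI(u)\cup O=_qO$ as well as $\nu_w(O)=0$. Moreover, $\xi(O)=0$
because $\dual\xi w=0$. By Lemma~\ref{lem:compl}, $y_t=S(u_t)$. Thus
$\xi(u_t)=\xi_t$ and $I(u_t)=_qO$.

Let $v\in\KK(u_t)$. Then $v\ge0$ $\xi_t$-a.e.\ and $\int v\dd\xi_t=0$. Hence the
quasi-open set $\{\abs v>0\}$ is a null set for $\xi_t$, and therefore for
$\nu_w$. By \eqref{eq:sets}, $v\in H_0^1(O)$. Now \eqref{eq:gateaux} shows
$u_t\in D_S$ and $S'(u_t)=L_O$.
\end{proof}

\begin{theorem}\label{thm:ss}
For every $u\in\Hm$,
\[
  \pBss S(u)=\pBws S(u)
  =\{L_O\mid O\text{ quasi-open},\
    I(u)\subset_qO\subset_q\Omega\setminus A_s(u)\}.
\]
\end{theorem}
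\begin{proof}
The first set is contained in the second by definition, the second in the third
by Lemma~\ref{lem:upper}, and the third in the first by Lemma~\ref{lem:realize}.
\end{proof}

\section{The strong-weak generalized derivative}\label{sec:sw}

The main result follows by including the two equations \eqref{eq:linear} among
the constraints in Theorem~\ref{thm:extreme}.

\begin{theorem}\label{thm:sw}
Let $\Omega\subset\R^d$, $d\ge2$, be open and bounded, and let
$\psi\colon\Omega\to[-\infty,\infty)$ be quasi upper-semicontinuous with
$K\ne\emptyset$. Then, for every $u\in\Hm$,
\[
  \pBsw S(u)
  =\{L_\mu\mid\mu\in\Mo,\ \mu(I(u))=0,\ \mu=+\infty\text{ on }A_s(u)\}.
\]
\end{theorem}
\begin{proof}
``$\subset$'': This is contained in Lemma~\ref{lem:upper}.

``$\supset$'': Let $\mu$ be admissible. Choose a dense sequence $\{f_i\}$ in
$\Hm$ which starts with $f_1:=\Delta\rho_{I(u)}$ and $f_2:=\xi$. For each
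$n\ge2$, Theorem~\ref{thm:extreme} provides a quasi-open set $O_n$ with
\[
  \dual{f_i}{w_{O_n}}=\dual{f_i}{w_\mu}\qquad\text{for }i=1,\dots,n.
\]
Since $W$ is bounded, this implies $w_{O_n}\weakly w_\mu$. Hence
$L_{O_n}\to L_\mu$ in the WOT by Proposition~\ref{prop:DMG}~(ii).

We have $\dual{1+\Delta w}{\rho_{I(u)}}=\int\rho_{I(u)}\dd x+\dual{f_1}w$ for all
$w\in\Ho$. The equations for $i=1,2$ therefore carry \eqref{eq:linear} over from
$w_\mu$ to $w_{O_n}$, and $O_n$ is admissible by Lemma~\ref{lem:linear}. By
Lemma~\ref{lem:realize}, there are $u_n\in D_S$ with
$\norm{u_n-u}_{\Hm}\le1/n$ and $S'(u_n)=L_{O_n}$. Thus $L_\mu\in\pBsw S(u)$.
\end{proof}

\section{Conclusion}

In terms of torsion functions, the strong-weak differential is the section of the
convex set $W$ by the two equations \eqref{eq:linear}. The torsion functions of
quasi-open sets are weakly dense in every section of $W$ of finite codimension,
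and this gives \eqref{eq:sw} without regularity assumptions. The argument does
not exhibit the approximating sets, in contrast to the construction of
\citet{DMMa}. Statements which take \eqref{eq:sw} as a hypothesis, such as the
comparison with C-stationarity in \citep[Lemma~7.2]{RW}, now hold without that
hypothesis.

\begin{thebibliography}{10}

\bibitem[Alphonse and Wachsmuth(2024)]{AW}
Alphonse, A. and Wachsmuth, G. (2024).
Subdifferentials and penalty approximations of the obstacle problem.
arXiv:2412.13029.

\bibitem[Baxter et~al.(1987)]{BDM}
Baxter, J., Dal Maso, G. and Mosco, U. (1987).
Stopping times and $\Gamma$-convergence.
\emph{Trans. Amer. Math. Soc.} 303, 1--38.

\bibitem[Bonnans and Shapiro(2000)]{BS}
Bonnans, J.~F. and Shapiro, A. (2000).
\emph{Perturbation Analysis of Optimization Problems}. Springer, New York.

\bibitem[Dal Maso and Garroni(1994)]{DMG}
Dal Maso, G. and Garroni, A. (1994).
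New results on the asymptotic behavior of Dirichlet problems in perforated
domains. \emph{Math. Models Methods Appl. Sci.} 4, 373--407.

\bibitem[Dal Maso and Malusa(1995)]{DMMa}
Dal Maso, G. and Malusa, A. (1995).
Approximation of relaxed Dirichlet problems by boundary value problems in
perforated domains. \emph{Proc. Roy. Soc. Edinburgh Sect. A} 125, 99--114.

\bibitem[Dal Maso and Mosco(1987)]{DMMo}
Dal Maso, G. and Mosco, U. (1987).
Wiener's criterion and $\Gamma$-convergence.
\emph{Appl. Math. Optim.} 15, 15--63.

\bibitem[Lindenstrauss(1966)]{Lin}
Lindenstrauss, J. (1966).
A short proof of Liapounoff's convexity theorem.
\emph{J. Math. Mech.} 15, 971--972.

\bibitem[Mignot(1976)]{Mi}
Mignot, F. (1976).
Contr\^ole dans les in\'equations variationelles elliptiques.
\emph{J. Funct. Anal.} 22, 130--185.

\bibitem[Rauls and Wachsmuth(2020)]{RW}
Rauls, A.-T. and Wachsmuth, G. (2020).
Generalized derivatives for the solution operator of the obstacle problem.
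\emph{Set-Valued Var. Anal.} 28, 259--285.
Statement numbers refer to arXiv:1806.05052.

\bibitem[Wachsmuth(2014)]{Wa}
Wachsmuth, G. (2014).
Strong stationarity for optimal control of the obstacle problem with control
constraints. \emph{SIAM J. Optim.} 24, 1914--1932.

\end{thebibliography}
\end{document}
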